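# The Possible Values of Max-Min Fair Rates in a Wireless Ad Hoc Network with Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which numbers occur as fair link rates in a finite slotted Aloha network with unit channel capacity and an arbitrary hearing graph. For networks whose directed link graph is strongly connected, we give the complete answer: the max-min fair rate can be $1$, $1/2$, $1/3$, $1/4$, or any algebraic number in $(0,\sqrt5-2)$, and nothing else. For general networks whose smallest lexicographic max-min fair rate is below $\sqrt5-2$, we determine all possible pairs formed by the two smallest distinct rates. We also show that the max-min rates of general networks are dense up to $1-1/\psi=0.2451\ldots$, where $\psi$ is the plastic number, and have countable closure above this point.

## 1 Introduction

In a random access network with backlogged links and a channel of unit capacity, the fair rates are determined by the topology alone. A node that serves $m$ links without interference gives each of them the rate $1/m$, and $n$ mutually interfering links each receive $(n-1)^{n-1}/n^n$. In this paper we consider the inverse question: which numbers are the fair rates of some topology? For a wired network with unit capacities, the max-min rate is always the reciprocal of an integer. For Aloha the question does not seem to have been asked, and it is not obvious whether a number such as $0.23$ can occur.

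Wang and Kar [2] computed the max-min rate of an Aloha network by convex programming, and Gupta and Stolyar [3] studied the boundary of the throughput region. Wang, Kar and Pang [1] treated lexicographic max-min fairness. They introduced the *directed link graph*, and showed that the fair rate is constant on each of its strongly connected components. These works start from a given network. We start from a given rate.

Our main result is that the fair rates of networks with a strongly connected link graph form exactly the set

$$\left\{1,\tfrac12,\tfrac13,\tfrac14\right\}\ \cup\ \left\{\xi \text{ algebraic}: 0<\xi<\sqrt5-2\right\}.$$

Thus $0.23$ and $\sqrt[3]{2}/10$ occur in such networks, whereas $0.24$ does not. Below $\sqrt5-2=0.2360\ldots$, there is no restriction on the degree, the denominator or the Galois conjugates of the rate. For general networks, we classify the second smallest fair rate when the smallest is below this threshold. We also find the point up to which max-min rates are dense.

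The closest earlier results belong to spectral graph theory. Hoffman [4] and Shearer [5] showed that the spectral radii of graphs become dense at $\sqrt{2+\sqrt5}$, and our density proof adapts Shearer's greedy construction. Lu and Man [6] studied hypergraphs of small spectral radius through the iteration $t\mapsto \xi/(1-t)$. They met $\sqrt5-2$ as an obstruction to branching, and the necessity part of our classification rests on the same inequality. The main work here is the converse, that every algebraic number below the obstruction is attained exactly.

Exact realization theorems are known for spectral radii of nonnegative integer matrices [7] and for eigenvalues of trees [8], where only algebraic integers can occur. Another is known for values of games [9], where the numerical data may depend on the target. Banderier and Drmota [10] began the study of the growth constants of polynomial systems with nonnegative coefficients, of which the Aloha equations are a special case after a change of variables. In our setting the protocol fixes the form of every equation, and only the graph can be chosen. We obtain the graph from a height descent in a number field, applied simultaneously to the attempt probabilities and to a certificate of their optimality.

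Section 2 gives the model, and Section 3 reduces the construction of networks to an algebraic problem. Section 4 classifies the rates of strongly connected networks. Section 5 treats general networks, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [1]. A *network* consists of a finite undirected hearing graph and a nonempty set $L$ of *links*, each of which is an ordered pair of adjacent nodes. A node $i$ whose set $L_i$ of outgoing links is nonempty is a *transmitter*. The set $Z_\ell$ of *interferers* of a link $\ell=(i,j)$ consists of the transmitters other than $i$ that are equal or adjacent to $j$.

Link $\ell$ is attempted with probability $p_\ell\ge0$, subject to $P_i=\sum_{\ell\in L_i}p_\ell\le1$. Its rate is

$$x_\ell(\mathbf p)=p_\ell\prod_{k\in Z_\ell}(1-P_k). \tag{1}$$

The *directed link graph* has vertex set $L$. For distinct links, it has an arc $\ell'\to\ell$ when the two share a transmitter or the transmitter of $\ell'$ lies in $Z_\ell$. We call a network *strongly connected* if this graph is. A transmitter is *plain* if it has exactly one link and that link has exactly one interferer.

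### 2.2 Fair Rates and Levels

The *max-min rate* of a network is $x^*=\max_{\mathbf p}\min_\ell x_\ell(\mathbf p)$. An allocation is *lexicographic max-min fair* if its rate vector, sorted in nondecreasing order, is lexicographically largest. We call the distinct entries of this vector the *levels* of the network. The first level is $x^*$.

Every level is algebraic. Indeed, it is defined by a first-order formula over the reals with integer coefficients, so the Tarski–Seidenberg theorem applies.

We use one result from [1, Lemma 1]: *if the link graph has a path from $\ell'$ to $\ell$, then the lexicographic max-min fair rate of $\ell'$ is at most that of $\ell$.* In particular, a strongly connected network has a single level.

## 3 Preliminaries

### 3.1 The Effect of a Single Interferer

For $0<\xi\le1/4$, let $a\le b$ be the roots of $t(1-t)=\xi$, so that $a+b=1$ and $ab=\xi$. Since $b^2-a=b-a-\xi=\sqrt{1-4\xi}-\xi$, we have

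$$\xi<\sqrt5-2\iff a<b^2\iff a+\xi<b. \tag{2}$$

Define

$$S(y)=1-\frac{\xi}{y},\qquad T(y)=\frac{\xi}{1-y},\qquad h(y)=1-y-\frac{\xi}{y}=\frac{(y-a)(b-y)}{y}.$$

If a link of rate $\xi$ finds the channel clear with probability $y$, then it is itself silent with probability $S(y)$. For $\xi<1/4$, the maps $S$ and $T$ are mutually inverse increasing homeomorphisms of $(a,b)$. On this interval the iterates of $S$ increase to $b$, the iterates of $T$ decrease to $a$, and $0<h<1$.

### 3.2 Simple Networks and a Certificate of Optimality

Every finite digraph without loops or parallel arcs is a directed link graph. To see this, give each vertex $i$ its own transmitter and its own receiver, and make the transmitter of $j$ adjacent to the receiver of $i$ whenever $j=i$ or $j\to i$. We call the resulting network *simple*. Its rates are $x_i(\mathbf p)=p_i\prod_{j\to i}(1-p_j)$.

A *certificate for $\xi$* in a simple network consists of numbers $p_i\in(0,1)$ and $d_i>0$ such that

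$$p_i\prod_{j\to i}(1-p_j)=\xi,\qquad \frac{d_i}{p_i}=\sum_{j\to i}\frac{d_j}{1-p_j}\qquad\text{for all } i. \tag{3}$$

The second equation is a Perron–Frobenius condition on the linearization of the first. A certificate restricts to any nonempty set of links that contains all its in-neighbors.

**Lemma 1** (Proof in the appendix) *If a simple network has a certificate $(\mathbf p,\mathbf d)$ for $\xi$, then $x^*=\xi$. Moreover, every $\mathbf p'$ that gives all links rate at least $\xi$ satisfies $\mathbf p'\ge\mathbf p$.*

### 3.3 States and Self-Generating Sets

Fix $0<\xi<\sqrt5-2$. The two equations in (3) become one in the ring $\mathbb D=\mathbb R[\epsilon]/(\epsilon^2)$ of dual numbers. Write $u=\bar u+\dot u\epsilon$, and call $\bar u$ the *real part* of $u$. The element $u$ is invertible exactly when $\bar u\ne0$. A differentiable function acts by $f(u)=f(\bar u)+f'(\bar u)\dot u\epsilon$.

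A *state* is an element of the open set

$$Q=\{u\in\mathbb D: a<\bar u<b,\ \dot u>0\}.$$

The maps $S$ and $T$ are homeomorphisms of $Q$. A product $vw$ of states is a state whenever $\bar v\bar w>a$. By (2), such products exist.

For $X\subseteq Q$, let $[X]$ be the smallest set that contains $X$ and is closed under $S$ and under those products of two elements that are states. We say that $X$ *generates* the elements of $[X]$. The set $X$ is *self-generating* if each of its elements has the form $S(v)$ or $vw$ with $v,w\in[X]$.

**Lemma 2** (Proof in the appendix) *If $X$ is a finite nonempty self-generating set, then some simple network has a certificate $(\mathbf p,\mathbf d)$ for $\xi$. The network can be chosen so that each $u\in X$ satisfies $\bar u=\prod_{j\in J}(1-p_j)$ for some set $J$ of links.*

### 3.4 Illustrative Example

Let $\xi=4/27$ and $u=\frac23+\epsilon$. Then $u^2=\frac49+\frac43\epsilon$ is a state and $S(u^2)=u$, so $\{u\}$ is self-generating. The corresponding network consists of three mutually interfering links, each attempted with probability $1/3$. The real part of the identity $S(u^2)=u$ says that their rates are $4/27$. The coefficient of $\epsilon$ certifies that no larger common rate is possible.

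## 4 Networks with a Strongly Connected Link Graph

### 4.1 The Obstruction to Branching

A transmitter on a cycle of interference must attempt with a probability in $[a,b]$. By (2), once $\xi$ reaches $\sqrt5-2$, this interval is too short to accommodate a second link or a second interferer.

**Lemma 3** (Proof in the appendix) *A strongly connected network with $x^*\ge\sqrt5-2$ either has a single transmitter, or is a directed cycle of plain transmitters. In the second case $x^*=1/4$.*

### 4.2 Constructing Self-Generating Sets

Below the threshold, we first show that there is no analytic obstruction to generating states.

**Lemma 4** (Proof in the appendix) *Let $0<\xi<\sqrt5-2$. There is a compact set $\Omega\subset Q$ whose interior generates every state.*

Compactness alone would give only approximate solutions of (3) on finite networks. For an exact solution, the process of expressing states through other states must close up after finitely many steps. This is where we use the assumption that $\xi$ is algebraic.

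**Lemma 5** (Proof in the appendix) *Let $0<\xi<\sqrt5-2$, and let $K\subset\mathbb R$ be a number field containing $\xi$. Every state in $K[\epsilon]$ belongs to a finite self-generating set.*

The idea is to split a fraction as $n/d=(n/k)(k/d)$, where $k$ is about as large as $n$ and $d$ but is otherwise free. After applying a power of $T$ to both factors, we have two fractions whose numerators and denominators are linear in $k$. Congruence conditions on $k$ make these four quantities divisible by large fixed integers. We cancel those integers at the cost of two fixed additional states. The remaining fractions have smaller height, so a set of states of bounded height generates itself.

### 4.3 Classification

**Theorem 1** *A real number $\xi$ is the max-min rate of a strongly connected network if and only if*

$$\xi\in\left\{1,\tfrac12,\tfrac13,\tfrac14\right\}\qquad\text{or}\qquad \xi\text{ is algebraic and } 0<\xi<\sqrt5-2.$$

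*In the second case the network can be chosen to be simple.*

**Proof:** A single transmitter with $m$ links has max-min rate $1/m$, and $1/5<\sqrt5-2$. Together with Lemma 3 and the algebraicity of $x^*$, this proves necessity and realizes the four isolated values.

Now let $\xi\in(0,\sqrt5-2)$ be algebraic. Apply Lemma 5 to the state $\frac12+\epsilon$, with $K=\mathbb Q(\xi)$. Lemma 2 gives a simple network with a certificate for $\xi$. Its link graph has a strongly connected component with no entering arc. The certificate restricts to this component, whose max-min rate is $\xi$ by Lemma 1. ∎

In this construction each link finds the channel clear with probability greater than $a$, and each interferer is silent with probability less than $b$. Hence every link has fewer than $\log a/\log b$ interferers. In particular, two interferers per link suffice for all algebraic $\xi\in[0.217,\sqrt5-2)$.

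## 5 Networks with a General Link Graph

### 5.1 The Second Level

When the link graph has several components, the links fixed at the first level determine the channel that is left for the others. The next theorem describes the possible outcomes.

**Theorem 2** (Proof in the appendix) *Let $\xi\in(0,\sqrt5-2)$ be algebraic, and let $b=(1+\sqrt{1-4\xi})/2$. There is a network with first level $\xi$ and second level $\eta$ if and only if one of the following holds:*

1. *$\eta$ is algebraic and $\xi<\eta\le b$;*
2. *$\eta=S^m(1)$ for some integer $m\ge0$.*

*In either case there is a simple network with exactly these two levels.*

The values in the second case are $1,\ 1-\xi,\ (1-2\xi)/(1-\xi),\ldots$, and they decrease to $b$. So the second level is unrestricted up to $b$ and is quantized above $b$.

Taking disjoint unions, and then letting $\xi$ be small, gives the following corollary.

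**Corollary 1** *For $\xi$ as in Theorem 2, every finite set of algebraic numbers in $[\xi,b]$ that contains $\xi$ is the set of levels of a (possibly disconnected) network. The numbers that occur as a level of some network are exactly the algebraic numbers in $(0,1]$.*

### 5.2 Density of the Max-Min Rates

Without strong connectivity, max-min rates remain dense slightly beyond $\sqrt5-2$. Let $\psi$ be the plastic number, that is, the real root of $\psi^3=\psi+1$, and put $\tau=1-1/\psi=0.2451\ldots$.

With $\kappa=a/b$ we have $\xi=\kappa/(1+\kappa)^2$, and the equation $\kappa=1-\xi$ becomes $\kappa^3+\kappa^2=1$. Hence, for $0<\xi\le1/4$,

$$b(1-\xi)-a \text{ is positive, zero or negative according as } \xi<\tau,\ \xi=\tau \text{ or } \xi>\tau. \tag{4}$$

**Theorem 3** (Proof in the appendix) *The closure of the set of max-min rates of all networks contains $[0,\tau]$. Every point of this closure above $\tau$ is algebraic, so there are only countably many such points.*

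## 6 Conclusion

We have determined the max-min rates of all strongly connected Aloha networks. Above $\sqrt5-2$ only four values occur, and below it topology alone can produce any positive algebraic number. The same construction classifies the second lexicographic level whenever the first is below this threshold.

Several questions remain. We have not determined which algebraic numbers above $\sqrt5-2$ are max-min rates of networks that are not strongly connected. Our construction uses arbitrary hearing graphs and asymmetric interference, so it does not settle the corresponding problems for unit disk graphs or for symmetric link graphs. We also give no bound on the number of links needed to realize a given rate.

## Appendix

### A Proof of Lemma 1

**Proof:** Suppose that $\mathbf p'$ gives every link rate at least $\xi$. Let $t=\min_j(p'_j-p_j)/d_j$, attained at $i$. By $\log z\le z-1$ and (3),

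$$0\le\log\frac{x_i(\mathbf p')}{\xi}\le\frac{p'_i-p_i}{p_i}-\sum_{j\to i}\frac{p'_j-p_j}{1-p_j}\le t\Big(\frac{d_i}{p_i}-\sum_{j\to i}\frac{d_j}{1-p_j}\Big)=0.$$

So equality holds throughout. In particular $x_i(\mathbf p')=\xi$, and since $\mathbf p$ attains $\xi$, we get $x^*=\xi$. Equality in $\log z\le z-1$ also forces $p'_i=p_i$. Thus $t=0$ and $\mathbf p'\ge\mathbf p$. ∎

### B Proof of Lemma 2

**Proof:** For each $u\in X$, fix a finite expression for $u$ in terms of elements of $X$ that uses at least one operation. Let $Y$ consist of $X$ and all states occurring in these expressions. Then $Y$ is finite, and each of its elements is $S(v)$ or $vw$ with $v,w\in Y$.

Put $Y_0=Y\cap S(Y)$. Both factors of a product have a larger real part than the product. By downward induction on the real part, every element of $Y$ is therefore a product of one or more elements of $Y_0$. Fix such a factorization for each element, and let $m$ exceed the length of all of them.

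Take the links to be the pairs $(u,r)\in Y_0\times\mathbb Z/m\mathbb Z$. If $T(u)=v_1\cdots v_s$ is the chosen factorization, insert the arcs

$$(v_t,r+t)\to(u,r),\qquad 1\le t\le s.$$

Since $s<m$, there are no loops or parallel arcs. Set $p_{(u,r)}=1-\bar u$ and $d_{(u,r)}=\dot u$. The real part and the coefficient of $\epsilon$ in the identity $(1-u)v_1\cdots v_s=\xi$ give the two equations (3).

Finally, if $u\in X$ has the factorization $v_1\cdots v_s$, take $J=\{(v_t,t):1\le t\le s\}$. ∎

### C Proof of Lemma 3

**Proof:** Suppose that there are at least two transmitters. Write $k\to i$ if $k$ interferes with a link of $i$. This digraph on the transmitters is strongly connected. Put $\xi=x^*$ and take an optimal $\mathbf p$. Every arc $k\to i$ satisfies

$$P_i(1-P_k)\ge\xi. \tag{5}$$

Apply (5) to an arc entering a transmitter $i$ with the smallest $P_i$. It gives $P_i(1-P_i)\ge\xi$, so $\xi\le1/4$ and $P_i\ge a$. Likewise, an arc leaving a transmitter $k$ with the largest $P_k$ gives $P_k\le b$. Thus all $P_i$ lie in $[a,b]$.

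If all transmitters are plain, they form a directed cycle, and attempt probabilities $1/2$ attain the rate $1/4$.

Otherwise, let $i$ be a transmitter that is not plain. It either has a link with an interferer together with a second link, or has a link with two interferers. Therefore

$$P_i\ge\min\{a+\xi,\ \xi/b^2\}>a. \tag{6}$$

By (5), the strict inequality $P_k>a$ propagates along arcs, so it holds at every transmitter. The first inequality in (6) is then strict as well. Since $\xi\ge\sqrt5-2$, (2) gives $a+\xi\ge b$ and $\xi/b^2=a/b\ge b$. Hence $P_i>b$, a contradiction. ∎

### D Proof of Lemma 4

**Proof:** Define the *weight* of a state by $\omega(u)=\dot u/(\bar u\,h(\bar u))$. The identity $S(y)h(S(y))=S'(y)\,y\,h(y)$ shows that $S$ and $T$ preserve weights.

The quantity $\dot u/\bar u=\omega(u)h(\bar u)$ is additive under products. Consequently, if $u$ is a state and $\bar u=y_1y_2$ with $y_1,y_2\in(a,b)$, then $u=u_1u_2$ for states with

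$$\bar u_j=y_j,\qquad \omega(u_1)=\omega(u_2)=\omega(u)\,\frac{h(\bar u)}{h(y_1)+h(y_2)}. \tag{7}$$

*A splitting that increases weights.* By (2) we have $\sqrt a<b$. Hence $b\sqrt a>a$, and

$$S(b\sqrt a)=1-\sqrt a=\frac{b}{1+\sqrt a}<b^2,$$

because $b(1+\sqrt a)>b+a=1$. We can therefore choose $c\in(b\sqrt a,\sqrt a)$ with $S(c)<b^2$. Put $I=[c,S(c)]$. For $y\in I$,

$$h(y)-h(y/b)=\frac{a(y^2-ab^2)}{by}>0.$$

Also $h(b)=0$. By compactness of $I$, for $b'<b$ close enough to $b$ there are constants $1<\lambda\le\Lambda$ such that

$$\lambda\le\frac{h(y)}{h(y/b')+h(b')}\le\Lambda\qquad(y\in I).$$

We also require $b'>\sqrt a$ and $b'^2>S(c)$. Then both $y/b'$ and $b'$ lie in $I'=[c,b']$.

The intervals $S^n(I)$, $n\ge0$, cover $[c,b)$. So a state with real part in $I'$ is $S^n$ of a state with real part in $I$. By (7), it is generated by two states whose real parts lie in $I'$ and whose weights are larger by a factor in $[\lambda,\Lambda]$.

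*A splitting that decreases weights.* Let $u$ be any state, and let $y_n$ be the real part of $T^n(u)$. Then $y_n\to a$. Thus $\sqrt{y_n}\to\sqrt a\in(c,b')$, and $h(y_n)/(2h(\sqrt{y_n}))\to0$. By (7), $u$ is generated by a state with real part in $I'$ and weight less than $1$.

Starting from this state, apply the first splitting repeatedly to every state of weight less than $1$. The process terminates because $\lambda>1$. It expresses $u$ through states in the compact set

$$\{v\in Q:\bar v\in I',\ 1\le\omega(v)\le\Lambda\}.$$

Any compact neighborhood $\Omega$ of this set in $Q$ has the required property. ∎

### E Proof of Lemma 5

Let $\mathcal O$ be the ring of integers of $K$, and put $\mathcal R=\mathcal O[\epsilon]$. Write $Q_K=Q\cap K[\epsilon]$, which is dense in $Q$. Write $\Omega_K=\Omega\cap K[\epsilon]$, with $\Omega$ from Lemma 4.

A *fractional map* is a map $M(v)=(\alpha v+\beta)/(\gamma v+\delta)$ with coefficients in $\mathcal R$. We evaluate it only where the denominator is invertible. The map $T$, division by an element of $Q_K$, and compositions of these are fractional maps.

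**Lemma 6** *For each state $v_0$ there are a neighborhood $U$ of $v_0$, a finite set $F\subset\Omega_K$ and a fractional map $M$ such that*

$$M(v)\in\Omega\quad\text{and}\quad v\in[F\cup\{M(v)\}]\qquad\text{for all } v\in U.$$

*In particular, each state in $Q_K$ is generated by a finite subset of $\Omega_K$.*

**Proof:** By Lemma 4, $v_0$ is the value at the root of a finite expression tree whose leaves $w_0,\ldots,w_r$ lie in the interior of $\Omega$. Regard the root value and $w_1,\ldots,w_r$ as independent variables. They determine all other values. The nodes off the path from the root to $w_0$ are evaluated upward, and the nodes on this path are evaluated downward, by $T$ and by division.

These values vary continuously. Under small perturbations, they all remain states and the leaves remain in $\Omega$. Replace $w_1,\ldots,w_r$ by nearby points of $Q_K$, and let $F$ be the set of these points. The value at $w_0$ is then a fractional map $M$ of the root value.

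For the last assertion, take $v=v_0\in Q_K$. ∎

**Lemma 7** *Let $\Theta\subset Q$ be compact, with all real parts less than $b^2$. There are $\nu>0$ and a finite set $\mathcal M$ of fractional maps with the following property. For each rational $r$ with $|r-1|<\nu$, there is a finite set $F_r\subset\Omega_K$ such that every $s\in\Theta$ satisfies*

$$M(rs)\in\Omega\quad\text{and}\quad s\in[F_r\cup\{M(rs)\}]\qquad\text{for some } M\in\mathcal M.$$

**Proof:** Let $s_0\in\Theta$. Since $\sqrt{s_0}$ is a state, there is a nearby $w\in Q_K$ such that $s_0/w$ is a state. Let $U,F,M_0$ be given by Lemma 6 at $s_0/w$, and put $M(t)=M_0(t/w)$.

For $s$ near $s_0$ and rational $r$ near $1$, we have

$$s=\frac wr\cdot\frac{rs}{w},\qquad \frac wr\in Q_K,\qquad \frac{rs}{w}\in U.$$

The second factor is generated by $F\cup\{M(rs)\}$. The first is generated by a finite subset of $\Omega_K$ that does not depend on $s$. Covering $\Theta$ by finitely many such neighborhoods proves the lemma. ∎

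We next define heights. For an embedding $\sigma:K\to\mathbb C$ and $v\in K[\epsilon]$, put $|v|_\sigma=|\sigma(\bar v)|+|\sigma(\dot v)|$ and $\|v\|=\max_\sigma|v|_\sigma$. For the given inclusion $K\subset\mathbb R$ we write simply $|v|$, and we use the same formula on $\mathbb D$. All these norms are submultiplicative. Define

$$\operatorname{ht}(v)=\min\big\{\max(\|n\|,\|d\|): v=n/d,\ n,d\in\mathcal R,\ \bar d\ne0\big\}.$$

The ring $\mathcal O$ is a full lattice under the Minkowski embedding. Hence only finitely many elements have height below a given bound. For the same reason there is a constant $\rho$ with the following property.

> **(A)** For every $t\in\mathbb D$ and every integer $m\ge1$, each coset of $m\mathcal R$ in $\mathcal R$ contains an element $k$ with $|k-t|\le\rho m$, and with $|k|_\sigma\le\rho m$ for all $\sigma$ other than the given inclusion.

Note also that a fixed fractional map increases heights by at most a constant factor.

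**Proof of Lemma 5:** We show that the finite set

$$X_H=\{u\in\Omega_K:\operatorname{ht}(u)\le H\}$$

is self-generating for all large $H$. This suffices. Indeed, if $u\in Q_K$, then $T(u)\in[X_H]$ for large $H$ by Lemma 6, and so $X_H\cup\{u\}$ is self-generating.

*Step 1: the fixed data.* Choose $m_1$ so that all real parts in $T^{m_1}(\Omega)$ are less than $b^2$. The square roots of the elements of $T^{m_1}(\Omega)$ form a compact set of states. Let $\Omega'\subset Q$ be a compact neighborhood of that set. Choose $m_2\ge2$ so that all real parts in $\Theta=T^{m_2}(\Omega')$ are less than $b^2$. Let $\nu$ and $\mathcal M$ be given by Lemma 7.

The numbers $c_j=(b^j-a^j)/(b-a)$ lie in $K$ and are positive for $j\ge1$. By induction,

$$T^{m}(v)=\frac{\xi\,(c_m-c_{m-1}v)}{c_{m+1}-c_mv}.$$

The denominator is invertible on $Q$, since $c_{m+1}/c_m>b$. We may thus write

$$T^{m_2}(v)=\frac{\alpha v+\beta}{\gamma v+\delta}\qquad\text{with } \alpha,\beta,\gamma,\delta\in\mathcal O\setminus\{0\}.$$

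The constants $C_1,\ldots,C_5$ below depend only on the data chosen so far.

Let $N$ be a positive integer divisible in $\mathcal O$ by $6\alpha\beta\gamma\delta$, whose size will be fixed in Step 4. Put

$$N_i=N(N+i)+1\quad(1\le i\le4),\qquad N'=N_1N_2N_3N_4.$$

Each $N_i$ is coprime to $N$, so $\alpha,\beta,\gamma,\delta$ are invertible modulo $N_i$. The $N_i$ are also pairwise coprime: a common divisor of $N_i$ and $N_j$ with $i\neq j$ is coprime to $N$ and divides $N(i-j)$, and $i-j$ divides $6$.

Throughout the remaining steps, $H$ is sufficiently large in terms of $N$.

*Step 2: normalizing a fraction.* Let $u\in X_H$ and $v=T^{m_1}(u)$. Write $v=n_0/d_0$ with $n_0,d_0\in\mathcal R$ and $\|n_0\|,\|d_0\|\le C_1H$. Put $B=2\rho C_1H$.

Apply (A) with $m=1$ and $t=B/d_0$ to obtain $\theta\in\mathcal R$. Set $n=\theta n_0$ and $d=\theta d_0$. Then $|d-B|\le\rho|d_0|\le B/2$, so $d$ is invertible and $|1/d|\le2/B$.

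We have $n=vd$, and $v$ ranges over a compact set. At every other embedding, $|\theta|_\sigma\le\rho$. Therefore

$$v=n/d,\qquad \|n\|,\|d\|\le C_2H.$$

*Step 3: splitting the fraction.* By the Chinese remainder theorem, the conditions

$$\alpha n+\beta k\in N_1\mathcal R,\quad \gamma n+\delta k\in N_2\mathcal R,\quad \alpha k+\beta d\in N_3\mathcal R,\quad \gamma k+\delta d\in N_4\mathcal R \tag{8}$$

hold for all $k$ in some coset of $N'\mathcal R$. Choose $k$ in this coset by (A), with $t=d\sqrt v$. Then

$$|k/d-\sqrt v|\le2\rho N'/B.$$

This tends to zero as $H\to\infty$, uniformly in $u$. So, for large $H$, we have $\|k\|\le C_3H$, and both

$$v_1=n/k\qquad\text{and}\qquad v_2=k/d$$

belong to $\Omega'$. Their product is $v$.

*Step 4: reducing the height.* The states

$$s_1=T^{m_2}(v_1)=\frac{\alpha n+\beta k}{\gamma n+\delta k},\qquad s_2=T^{m_2}(v_2)=\frac{\alpha k+\beta d}{\gamma k+\delta d}$$

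belong to $\Theta$. Put $r_1=N_2/N_1$ and $r_2=N_4/N_3$. By (8),

$$r_1s_1=\frac{(\alpha n+\beta k)/N_1}{(\gamma n+\delta k)/N_2},\qquad r_2s_2=\frac{(\alpha k+\beta d)/N_3}{(\gamma k+\delta d)/N_4}$$

are quotients of elements of $\mathcal R$. Since $N_i>N$, we get $\operatorname{ht}(r_js_j)\le C_4H/N$. Hence

$$\operatorname{ht}(M(r_js_j))\le C_5H/N$$

for every $M\in\mathcal M$ that is defined at $r_js_j$.

Now fix $N$ so large that $N\ge C_5$ and $|r_j-1|<\nu$ for $j=1,2$. Then take $H$ large enough for Step 3 and for the inclusion $F_{r_1}\cup F_{r_2}\subseteq X_H$.

By Lemma 7, each $s_j$ is generated by $F_{r_j}$ together with a state $M(r_js_j)\in\Omega_K$, whose height is at most $H$. Thus $s_1,s_2\in[X_H]$. Finally,

$$u=S^{m_1}\big(S^{m_2}(s_1)\,S^{m_2}(s_2)\big),$$

and every intermediate value is a state. So $X_H$ is self-generating. ∎

### F Proof of Theorem 2

**Proof:** *Necessity.* All levels are algebraic, so it suffices to consider $\eta>b$. Take a lexicographic max-min fair allocation, and write $y_\ell=\prod_{k\in Z_\ell}(1-P_k)$.

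Let $\ell$ have rate $\eta>1/2$. An arc $\ell\to\ell'$ would give $x_{\ell'}\le1-p_\ell<1/2$, contrary to the result quoted in Section 2.2. So $\ell$ has no outgoing arc. Optimality then gives $p_\ell=1$ and $\eta=y_\ell$.

We show, by downward induction on $y_\ell$, that every link with $y_\ell>b$ has $y_\ell=S^m(1)$ for some $m\ge0$. Every transmitter has $P_k\ge\xi$. By (2),

$$b-(1-\xi)^2=a(b-a-b\xi)>0,$$

so such a link has at most one interferer. If it has none, then $y_\ell=1$.

Otherwise its interferer $k$ satisfies $P_k<a<2\xi$, and therefore has a single link $\ell'$. The rate of $\ell'$ is less than $a<\eta$, so it equals $\xi$. Hence $y_{\ell'}=\xi/P_k>b$, and $y_\ell=S(y_{\ell'})<y_{\ell'}$. The induction hypothesis applies to $\ell'$ and gives the claim.

*Sufficiency.* A *supply of value $y$* is a simple network, with a vector $\mathbf p$ and a marked set $J$ of links, such that:

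- $\mathbf p$ gives every link rate $\xi$, and $\prod_{j\in J}(1-p_j)=y$;
- every $\mathbf p'$ giving all links rate at least $\xi$ satisfies $\mathbf p'\ge\mathbf p$;
- every link lies in $J$ or has a path to $J$.

There is a supply for each algebraic $y\in(a,b)$. To obtain it, apply Lemmas 5 and 2 to $y+\epsilon$ with $K=\mathbb Q(\xi,y)$, keep only $J$ and the links with a path to $J$, and use Lemma 1.

A directed 2-cycle with $\mathbf p=(a,a)$ and one marked link is a supply of value $b$. Here the second condition follows from the argument after (5). For $m\ge1$, a directed path of $m$ links with its last link marked is a supply of value $S^m(1)$, by induction along the path.

Disjoint unions multiply values. Since $a<b^2$, consecutive intervals $(a^m,b^m)$ overlap, and together they cover $(0,b)$. So every $y\in(0,b)$ has an $m$th root in $(a,b)$ for some $m$. Consequently, every algebraic $y\in(0,b]$ has a supply.

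For $\eta=1$, add an isolated link to a network from Theorem 1. For any other listed $\eta$, write $\eta=y_1\cdots y_s$ as follows. If $\eta\ge a$, take $s=1$. If $\eta<a$, take $s=2$ and $y_1=y_2=\sqrt\eta$, which lies in $(a,b)$. Each $y_t$ has a supply, and so does $\xi/y_t\le b$.

Take disjoint supplies of all these values. For each $t$, add a link $e_t$ whose in-neighbors are the marked links of the supplies of $y_t$ and $\xi/y_t$. Add one more link $e$, whose in-neighbors are the marked links of the supplies of $y_1,\ldots,y_s$. Attempting the new links with probability $1$ gives $e$ the rate $\eta$ and every other link the rate $\xi$.

Now let $\mathbf p'$ give all links rate at least $\xi$. On every supply, $\mathbf p'\ge\mathbf p$. The constraints at the links $e_t$ force $p'_{e_t}=1$, and force $p'_j=p_j$ at every marked link. Whenever $p'_i=p_i$ in a supply, the constraint at $i$ forces equality at all its in-neighbors. Thus $\mathbf p'=\mathbf p$ on all supplies. Every link other than $e$ then has rate $\xi$, and $e$ has rate at most $\eta$. So the levels are exactly $\xi$ and $\eta$. ∎

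### G Proof of Theorem 3

**Proof:** *Density.* Let $0<\xi<\tau$ and $\xi'>\xi$. We construct a network with $\xi\le x^*<\xi'$.

Put $q=1-\xi$ and $p_0=0$. For $n\ge1$, define

$$t_n=T(p_{n-1}),\qquad p_n=t_nq^{-m_n},$$

where $m_n\ge0$ is the largest integer for which $p_n<b$. Then $p_n\ge bq>a$ by (4). Since the iterates of $T$ tend to $a$, infinitely many $m_n$ are positive.

For $n\ge2$ we have $t_n\ge t^*$, where $t^*=T(bq)=b/(1+b^2)>a$. Moreover $(t^*)^2>\xi q$. Indeed, equality holds at $\xi=\tau$, and as $\xi$ decreases the left side increases and the right side decreases. Hence there is $\mu>0$ such that

$$h(t)-h(t/q)=\frac{\xi(t^2-\xi q)}{qt}\ge\mu\qquad(t^*\le t\le b).$$

If $n\ge2$ and $m_n>0$, it follows that $h(t_n)\ge h(p_n)+\mu$. In that case $h(t_n)\ge\mu$ and $h(t_n)/h(p_n)\ge1+\mu$. The identity $h(T(p))=h(p)\,p/(1-p)$ gives

$$\Pi_N:=\prod_{n=2}^N\frac{p_n}{1-p_n}=\frac{h(t_{N+1})}{h(t_2)}\prod_{n=2}^N\frac{h(t_n)}{h(p_n)}.$$

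Thus $\Pi_N\to\infty$ along those $N$ for which $m_{N+1}>0$.

Consider the simple network formed by a path $1\to2\to\cdots\to N+1$, in which link $n$ has $m_n$ additional private in-neighbors that suffer no interference. Attempt probabilities $p_n$ on the path and $\xi$ elsewhere give all links rate $\xi$.

Suppose that $\mathbf p'$ gave all links rate at least $\xi'$, and put $e_n=\log(p'_n/p_n)$. Then $e_1>0$ and

$$e_{n+1}\ge\log\frac{\xi'}{\xi}+\log\frac{1-p_n}{1-p'_n}\ge\log\frac{\xi'}{\xi}+\frac{p_n}{1-p_n}\,e_n.$$

So $e_{N+1}\ge\Pi_N\log(\xi'/\xi)$. But $e_{N+1}\le\log(1/a)$, which is a contradiction for a suitable $N$.

*Reduction to trees.* A *tree network* has a root transmitter that interferes with no link, and every other transmitter interferes with exactly one link, which belongs to its parent. At a rate $x>0$, the least possible total attempt probabilities, which we call *demands*, are computed from the leaves by

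$$P_i=x\sum_{\ell\in L_i}\prod_{k\in Z_\ell}(1-P_k)^{-1}. \tag{9}$$

The rate $x$ is achievable exactly when the demand is at most $1$ at the root and less than $1$ elsewhere.

Any network can be unfolded from any transmitter to any finite depth, by taking fresh copies of the interferers of each link. A rate achievable in the network is achievable in all these trees.

Conversely, suppose that $x$ is achievable in all of them. The root demands increase with the depth. They are bounded by $1$, and by $1-x$ for a transmitter that interferes with some link. They therefore converge to a feasible solution of (9) in the original network.

So every max-min rate is an infimum of max-min rates of tree networks. It remains to prove that a limit $\xi>\tau$ of max-min rates of trees is algebraic. From now on we write $a_x,b_x,T_x$ for the quantities of Section 3.1 at rate $x$.

*Bounded branching.* Fix $z$ with $\tau<z<\min\{\xi,1/4\}$. We may assume that all trees in the sequence achieve $z$. This bounds the number of links per transmitter and the number of interferers per link.

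At rate $z$, if $k$ is a child of $i$, then $P_i\ge T_z(P_k)$. If $i$ is not plain, then

$$P_i(1-z)\ge T_z(P_k).$$

This is immediate when the link in question has a second interferer. When $i$ has a second link, it follows from $P_i(1-z)\ge P_i-z$.

We have $T_z^n(0)\to a_z$, and $a_z/(1-z)>b_z$ by (4). So there are $n_1$ and $b'>b_z$ such that, on a path from a leaf to the root, every non-plain transmitter beyond the first $n_1$ positions has demand at least $b'$. The iterates of $b'$ under $T_z$ reach or exceed $1$ in finitely many steps, so only boundedly many transmitters can follow it. Each path, and hence each tree, has a bounded number of non-plain transmitters.

*Passing to the limit.* Along a subsequence, the trees differ only in the lengths of certain chains of plain transmitters, and these lengths tend to infinity. Call these chains *long*. If there are none, the trees coincide and $\xi$ is algebraic. Otherwise $\xi\le1/4$, because chains have bounded length at any fixed rate above $1/4$.

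Suppose that $\xi$ is transcendental, so that $\xi<1/4$. For $x$ near $\xi$, evaluate (9) from the leaves, assigning the output $a_x$ to each long chain. Stop at the first *failure* at $x=\xi$, meaning a demand of at least $1$, or an input of at least $b_\xi$ to a long chain.

Up to that point, each computed demand is continuous and strictly increasing near $\xi$. It is also the limit of the corresponding true demands, because $T_x^n\to a_x$ uniformly on compact subsets of $[0,b_x)$. Since $x=a_x(1-a_x)$, it is a rational function of $a_x$ with rational coefficients.

The number $a_\xi$ is transcendental. So a demand equal to $1$ or $b_\xi$ at $x=\xi$ would equal $1$ or $b_x=1-a_x$ identically, contradicting strict increase. Any failure is therefore a strict inequality.

If there is a failure, it persists at some fixed $x<\xi$, and all sufficiently late trees fail to achieve $x$. If there is none, then all sufficiently late trees achieve some fixed $x>\xi$. Both alternatives contradict the convergence of their max-min rates to $\xi$. Hence $\xi$ is algebraic. ∎
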